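# Steiner Selections and Central Limit Theorems for Convex Stochastic Programs With Non-Unique Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex stochastic programs on a compact subset of $\mathbb R^d$ whose integrand has a Lipschitz modulus with more than two moments. The solution need not be unique and the integrand need not be differentiable. The solution set mapping may then fail to be lower semicontinuous, and empirical solutions may fail to converge. We construct estimators of the Steiner center of the solution set and of a whole Castaing representation. Under quadratic growth they converge at the rate $n^{-1/2}$, uniformly over all programs with given constants. For each such program the solution set is recovered at the same rate in the Hausdorff distance. If, in addition, the optimal value has second-order directional derivatives under linear perturbations, the estimators satisfy a central limit formula. An extrapolated version, with a slowly growing tuning parameter, is then asymptotically normal and can be bootstrapped. Quadratic growth alone does not guarantee a limit law for any estimator. The additional condition follows from quadratic growth when the feasible set is semialgebraic and the objective is the sum of a convex semialgebraic and a convex $C^2$ function. The results are applied to empirical two-stage programs.

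**Keywords:** Steiner center, selections, Castaing representation, non-unique solutions, central limit theorem, two-stage stochastic programs

## 1 Introduction

A stochastic program with more than one solution raises the question: "Which of its solutions can be recovered from a sample, and with which limit law?"

Let $S$ be the solution set of the convex program

$$\min\Big\{\varphi(x)=\int f(x,\xi)\,\mu(d\xi)\ :\ x\in C\Big\},\tag{1}$$

and let $\varphi_n$ be the average of $f(\cdot,\xi_i)$ over $n$ independent observations.

If $S$ is a singleton, the asymptotic distribution of the minimizers of $\varphi_n$ is well understood. We mention Shapiro [22], King and Rockafellar [14], Niemiro [18], and the optimality theory in [6, 10]. Liu, Bunea and Niles-Weed [16] recently obtained asymptotically normal estimators for linear programs with random right-hand side, again for a unique solution.

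For larger solution sets the established tool is King's delta-theorem for multifunctions [13]. Dentcheva [7, 8] proposed to combine it with Steiner selections, in order to obtain a Castaing representation of the solution set whose members satisfy a central limit formula. This approach needs a semi-differentiable solution set mapping. That property is proved in [9] for certain two-stage programs under $C^{1,1}$ perturbations, and empirical recourse functions are not of this class. Limit laws for linear programs with random right-hand side and multiple solutions are given in [15]. There the solution set moves in a Lipschitz way.

In general the solution set does not even move continuously. An arbitrarily small sampling error can shrink it to one of its exposed points, so that no delta-theorem applies. Tikhonov regularization and $\varepsilon$-optimal sets restore consistency, but their rate can be $n^{-1/4}$ (Example 3.4).

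We show that the rate $n^{-1/2}$ and a central limit theorem are nevertheless available. We assume throughout that $C$ is compact and that $f$ has a Lipschitz modulus with more than two moments.

- Under quadratic growth, the Steiner center of $S$ and every member of a Castaing representation can be estimated at the rate $n^{-1/2}$, uniformly over programs with given constants. For each program, $S$ itself can be estimated at this rate (Theorem 5.1).
- If the optimal value also has second-order directional derivatives under linear perturbations, these estimators have a joint limit law (Theorem 5.2). After extrapolation, with a slowly growing tuning parameter, the limit is centered normal and the ordinary bootstrap is consistent (Theorem 5.3).
- Without a second-order condition, no estimator need have a limit law (Proposition 5.5).

No constraint qualification or strict complementarity is used, and neither the dimension of $S$ nor the growth constant has to be known. Theorems 5.1 and 5.2 also cover growth of any known higher order, at the corresponding rate.

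The construction rests on the following observation. An average of convex functions can be constant on $S$ only if almost all of them are affine there. Consequently, $\varphi_n$ differs from $\varphi$ by a random affine function and a small *relative* error. It is the affine function that destroys the solution set. Its slope along $S$ has order $n^{-1/2}$, but under quadratic growth it can be read off from $\varphi_n$ with precision $n^{-1}$. We subtract it, and then average the solutions of randomly tilted problems.

Section 2 contains the assumptions and the decomposition of $\varphi_n$. In section 3 we introduce the selections and their estimators. Section 4 is deterministic and gives an expansion of the estimators. The limit theorems are proved in section 5. In section 6 we verify the assumptions and treat two-stage programs.

## 2 Convex stochastic programs and their empirical approximation

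Let $C\subseteq\mathbb R^d$ be non-empty, compact and convex, and let $\xi_1,\xi_2,\dots$ be independent with distribution $\mu$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $d_H$ for the Hausdorff distance and $\gamma$ for the standard normal density on $\mathbb R^d$. The letter $K$ denotes constants that may change from line to line.

For a continuous convex function $F$ on $C$ we set
$$F^*(v)=\max_{x\in C}\{\langle v,x\rangle-F(x)\}.$$
Recall from [20] that $\partial F^*(v)$ is the set of maximizers, and that it is a singleton for almost every $v$. We put $R=\varphi-\min_C\varphi$ and denote the support function of $S$ by $\sigma$.

**(A1)** $f(x,\cdot)$ is integrable for every $x\in C$. The function $f(\cdot,\xi)$ is convex and Lipschitz on $C$, with a measurable modulus $L(\xi)$ such that $\int L^m d\mu\le \ell^m$ for some $m>2$.

**(A2)** There are $c>0$ and $\nu\in(0,1]$ such that $R(x)\ge c\,\operatorname{dist}(x,S)^{1+1/\nu}$ on $C$.

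Quadratic growth is the case $\nu=1$. By distinguishing whether or not $\operatorname{dist}(x,S)\ge (s/c)^\nu$, we obtain from (A2)

$$s\,\operatorname{dist}(x,S)\le R(x)+c^{-\nu}s^{1+\nu}\qquad(x\in C,\ s\ge0).\tag{2}$$

Hence $\Delta=R^*-\sigma$ satisfies $0\le\Delta(v)\le c^{-\nu}|v|^{1+\nu}$. We define
$$b_t(p)=t^{-1-\nu}\Delta(tp),\qquad t>0 .$$

**(A3)** The limit $b(p)=\lim_{t\downarrow0}b_t(p)$ exists for almost every $p$.

**(A3)$^+$** In addition, $\int_{\mathbb B}|b_t-b|\,dp=O(t^\beta)$ for some $\beta>0$.

Note that $-\varphi^*(v)$ is the optimal value of (1) after subtracting $\langle v,x\rangle$. For $\nu=1$, condition (A3) asks for a second-order directional derivative of this value in almost every direction.

Put $\|g\|_*=\int|g(p)|e^{-|p|}dp$ and $\omega(t)=\|b_t-b\|_*$. Under (A3), $\omega(t)\to0$ by dominated convergence. Under (A3)$^+$ we have $\omega(t)=O(t^\beta)$, because
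$$\int_{\rho\mathbb B}|b_t-b|\,dp=\rho^{d+1+\nu}\int_{\mathbb B}|b_{t\rho}-b|\,dp\le K\rho^{d+1+\nu+\beta}t^\beta\qquad(\rho>0).$$

The following decomposition is familiar for a unique minimizer (cf. [18]). What matters here is that the remainder vanishes on all of $S$. This is a stochastic counterpart of Mangasarian's description of convex solution sets [17].

**Lemma 2.1** *Assume (A1). There is a measurable $\zeta(\xi)\in\mathbb R^d$ with mean zero and $\int|\zeta|^2d\mu\le\ell^2$, and a point $x_0\in S$, such that*
$$r(x,\xi)=f(x,\xi)-f(x_0,\xi)-\langle\zeta(\xi),x-x_0\rangle$$
*has mean $R(x)$. For almost every $\xi$, the function $r(\cdot,\xi)$ is convex, non-negative, zero on $S$, and Lipschitz with modulus $\Lambda=2L+\ell$.*

**Proof:** Fix $x_0\in S$. Extend $f(\cdot,\xi)$ to $\mathbb R^d$ by $\min_{y\in C}\{f(y,\xi)+L(\xi)|x-y|\}$, which is convex and $L(\xi)$-Lipschitz. The extended $\varphi$ has a subgradient $u$ at $x_0$ with $\langle u,x-x_0\rangle\ge0$ on $C$.

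The subdifferential of the integral of a finite convex integrand is the integral of the subdifferentials ([23], Chapter 7). Thus $u=\int\zeta_0\,d\mu$ with $\zeta_0(\xi)\in\partial f(x_0,\xi)$. Put $\zeta=\zeta_0-u$. Then $r(x,\xi)\ge\langle u,x-x_0\rangle\ge0$ on $C$, and its mean is $R(x)$. Therefore $r(\cdot,\xi)$ almost surely vanishes on a countable dense subset of $S$, and hence on $S$. □

We write $\Sigma$ for the covariance of $\zeta$, and $\bar\zeta_n$, $R_n$ for the sample averages of $\zeta$, $r$. Then

$$\varphi_n=\text{const}+\langle\bar\zeta_n,\cdot\rangle+R_n,\qquad Z_n:=\sqrt n\,\bar\zeta_n\xrightarrow{d}Z\sim N(0,\Sigma).\tag{3}$$

Let $\mathcal P$ be the class of all programs satisfying (A1) and (A2) with given $d,m,\ell,c,\nu$ and a given bound on the diameter of $C$. A superscript $\#$ refers to a bootstrap sample, that is, to $n$ draws with replacement from $\xi_1,\dots,\xi_n$.

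**Lemma 2.2** *Let $\eta_n=n^{-(m-2)/(5m)}$. With probability tending to one, uniformly over $\mathcal P$,*
$$|R_n(x)-R(x)|\le\eta_n\big(R(x)+n^{-(1+\nu)/2}\big)\qquad\text{for all }x\in C.$$
*For each program in $\mathcal P$, the same holds with $R_n^\#$ in place of $R_n$.*

**Proof:** Put $\kappa_n=n^{1/m}$, $u=(2d+1)\log n$ and $\lambda=\kappa_nu/\sqrt n$. Then $\lambda=o(\eta_n^2)$. Write $D(x)=\operatorname{dist}(x,S)/\sqrt n$, and choose an $n^{-2}$-net in $C$ with at most $Kn^{2d}$ points.

The variable $r(x,\xi)1_{\{\Lambda\le\kappa_n\}}$ takes values in $[0,\kappa_n\operatorname{dist}(x,S)]$ and has mean at most $R(x)$. By Bernstein's inequality, its sample average differs from its mean by at most
$$\sqrt{2\lambda D(x)R(x)}+\lambda D(x),$$
except with probability $2e^{-u}$. This holds on the whole net with probability $1-O(1/n)$.

The remaining part of $r$ is at most $\operatorname{dist}(x,S)\,\Lambda1_{\{\Lambda>\kappa_n\}}$, and
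$$\int\Lambda1_{\{\Lambda>\kappa_n\}}d\mu\le(3\ell)^m\kappa_n/n.$$
By Markov's inequality, it contributes at most $\lambda D(x)$ for all $x$, with probability $1-O(1/u)$. Thus, for large $n$,

$$|R_n-R|\le3\sqrt\lambda\,(R+D)\quad\text{on the net}.\tag{4}$$

By (2), $D\le R+c^{-\nu}n^{-(1+\nu)/2}$. With probability $1-O(1/u)$, both $R$ and $R_n$ are $u$-Lipschitz. Passing from the net to $C$ therefore costs $O(un^{-2})=o(\eta_n/n)$. This proves the first assertion.

The proof of (4) used only $0\le r\le\Lambda\operatorname{dist}(\cdot,S)$ and the $m$-th moment of $\Lambda$. The empirical $m$-th moment is bounded in probability. Hence we may apply the argument conditionally, to the empirical measure, and obtain $|R_n^\#-R_n|\le3\sqrt\lambda(R_n+D)$ on the net. We combine this with (4) and conclude as before. □

## 3 Steiner selections

### 3.1 Steiner centers and empirical solutions

We use Gaussian members of the family of generalized Steiner points considered in [8].

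**Definition 3.1** *For a non-empty compact convex set $S$ with support function $\sigma$, and for $a\in\mathbb R^d$, put*
$$st_a(S)=\int\nabla\sigma(p+a)\,\gamma(p)\,dp=\nabla(\sigma*\gamma)(a).$$

The point $st_0(S)$ is the classical Steiner center. The selections $st_a$, $a\in\mathbb Q^d$, form a Castaing representation:

**Lemma 3.2** *The set $\{st_a(S):a\in\mathbb Q^d\}$ is a dense subset of $S$.*

**Proof:** Each $st_a(S)$ is an average of points of $S$. The function $\sigma*\gamma$ is smooth and convex, and it differs from $\sigma$ by a bounded function. Its conjugate therefore has domain $S$ and is subdifferentiable on the relative interior of $S$. So every relative interior point equals some $st_a(S)$. Continuity in $a$ completes the proof. □

Steiner centers also describe what goes wrong with empirical solutions. The next statement is an instance of the usual argmin argument (cf. [22]).

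**Proposition 3.3** *Assume (A1), and suppose that $f(x,\xi)-f(x',\xi)$ has positive variance for all distinct $x,x'\in S$. Then any measurable minimizers $x_n$ of $\varphi_n$ converge in distribution to the almost surely unique minimizer of $\langle Z,\cdot\rangle$ over $S$. Their means converge to the Steiner center of $S$ for the Euclidean structure whose squared distance is this variance.*

**Proof:** By the uniform law of large numbers, $\operatorname{dist}(x_n,S)\to0$. By (3) and Lemma 2.1, $\langle Z_n,x_n\rangle\le\langle Z_n,y\rangle$ for all $y\in S$. So in every weak cluster point $(x,Z)$ of $(x_n,Z_n)$, the point $x$ minimizes $\langle Z,\cdot\rangle$ over $S$.

The variance in the statement equals $\langle x-x',\Sigma(x-x')\rangle$. Thus $\langle Z,\cdot\rangle$ is a standard Gaussian functional for the corresponding Euclidean structure on the span of $S-S$. Its minimizer is almost surely unique, and the mean of this minimizer is the Steiner center. □

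Unless $S$ is a singleton, this limit is not a point mass. The usual remedies lose half of the exponent.

**Example 3.4** Let $C=[-2,2]\times[-1,1]$ and $f(x,\xi)=\frac12(x_1-1)^2+\xi x_2$, with $\xi$ standard normal. Then $S=\{1\}\times[-1,1]$, and the growth is quadratic. Suppose that the sample mean satisfies $|\bar\xi|\le1$.

Adding $\frac\lambda2|x|^2$ to $\varphi_n$ gives the solution $x_1=1/(1+\lambda)$, $|x_2|=\min\{1,|\bar\xi|/\lambda\}$. For every $\lambda>0$, its distance from the minimum-norm solution is at least $\frac12|\bar\xi|^{1/2}$.

The $\varepsilon$-optimal set of $\varphi_n$ has Hausdorff distance at least $1$ from $S$ if $\varepsilon<|\bar\xi|$, and at least $|\bar\xi|^{1/2}$ otherwise. Neither method does better than $n^{-1/4}$.

### 3.2 The estimators

Let $F$ be a continuous convex function on $C$, and let $t>0$. Write $x(v)=\nabla F^*(v)$ for the solution of the problem tilted by $v$.

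**Definition 3.5** *Let $(\hat\alpha,\hat v)\in\mathbb R\times\mathbb R^d$ be the unique minimizer of*

$$\int\big[F(x(tp))-\alpha-\langle v,x(tp)\rangle\big]^2\gamma(p)\,dp+t^{2\nu}|v|^2 .\tag{5}$$

*We define*
$$s_a(F,t)=\int x\big(\hat v+t(p+a)\big)\gamma(p)\,dp,\qquad \mathcal S(F,t)=\operatorname{co}\bigcup_{|p|\le1}\partial F^*(\hat v+tp).$$

Thus we solve randomly tilted problems and regress the objective values on the solutions. We subtract the fitted slope and solve the tilted problems again. Only $F$, $t$ and $\nu$ enter the definition. Both $\hat v$ and $s_a$ depend continuously on $F$ in the uniform norm, so they are measurable when $F=\varphi_n$.

Averages of solutions of tilted problems are known as functional Steiner points [21] and as perturbed optimizers [2]. The regression (5) is what makes them consistent when the tilts are as small as the sampling error.

## 4 Expansion of the estimators

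This section is deterministic. We assume (A1) and (A2). All constructions commute with translations, so we may suppose $0\in S$. Let $T$ be the span of $S$ and $N=T^\perp$, with orthogonal projections $\Pi_T,\Pi_N$.

Let $0<t\le1$ and $0\le\eta\le\frac12$. We consider continuous convex functions on $C$ of the form

$$F=\text{const}+t\langle w,\cdot\rangle+\tilde R,\qquad \tilde R=0\text{ on }S,\qquad|\tilde R-R|\le\eta\,(R+t^{1+\nu}).\tag{6}$$

Put $\varepsilon=t^\nu$, and define $U$ and $g$ by
$$U(p)=t^{-1}\tilde R^*(tp)=\sigma(p)+\varepsilon g(p).$$

**Lemma 4.1** *We have $g\ge0$ and $|g(p)-b_t(p)|\le K\eta(1+|p|^2)$, where $K$ depends only on $c$ and $\nu$.*

**Proof:** Since $\tilde R=0$ on $S$, we have $\tilde R^*\ge\sigma$. Taking conjugates in (6) gives
$$(1+\eta)\Delta\Big(\frac v{1+\eta}\Big)-\eta t^{1+\nu}\le\tilde R^*(v)-\sigma(v)\le(1-\eta)\Delta\Big(\frac v{1-\eta}\Big)+\eta t^{1+\nu}.$$
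On $[0,3]$ the function $s\mapsto\Delta(sv)$ is convex, vanishes at $0$, and takes values in $[0,9c^{-\nu}|v|^{1+\nu}]$. Hence it is Lipschitz on $[0,2]$ with constant $9c^{-\nu}|v|^{1+\nu}$. It remains to put $v=tp$. □

Call a pair $(g,\varepsilon)$ *admissible* if $0<\varepsilon\le1$, the function $U=\sigma+\varepsilon g$ is convex, and $0\le g\le\kappa(1+|p|^2)$. We fix $\kappa=\kappa(c,\nu)$ so that the pair above and all pairs $(b_t,t^\nu)$, $t\le1$, are admissible. To an admissible pair we attach the almost everywhere defined functions
$$Y=\langle p,\nabla g\rangle-g,\qquad V=\Pi_T\nabla U+\Pi_N\nabla g .$$

The full gradient of $g$ is not controlled. However, $\sigma$ is affine along rays and along lines parallel to $N$, so $g$ is convex in those directions. They are the only directions in which $Y$ and $\Pi_N V$ differentiate $g$.

**Lemma 4.2** *Let $\chi(p)=e^{-|p|^2/4}$.*

*(i) For an admissible pair, $|Y|\le K(1+|p|^2)$ with $K$ depending only on $\kappa$. The same bound holds for $|V|$, with $K$ depending also on $S$ and $d$.*

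*(ii) For two admissible pairs, with $K$ depending on $\kappa$, $S$ and $d$,*
$$\int\big(|Y-Y'|+|V-V'|\big)\chi\,dp\le K\big(\|g-g'\|_*+\varepsilon+\varepsilon'\big)^{1/2}.$$

**Proof:** Consider the following functions of $s\in[-1,1]$, where $e$ is a unit vector:
$$g((1+s)p),\qquad g(p+se)\quad(e\in N),\qquad U(p+se)\quad(e\in T).$$
Each is a non-negative convex function $\phi$, so that $|\dot\phi(0)|\le\max\{\phi(-1),\phi(1)\}$. This gives (i).

For convex $\phi,\psi$ that are differentiable at $0$, and $0<h\le\frac12$, comparison with one-sided difference quotients yields
$$|\dot\phi(0)-\dot\psi(0)|\le\frac{\phi(h)-2\phi(0)+\phi(-h)}h+\frac1h\sum_{j=-1}^1|\phi(jh)-\psi(jh)|.$$
Apply this to the three types of functions, formed from the two pairs, and integrate against $\chi$.

In the first term, a change of variables moves the second difference onto $\chi(p-se)$ or onto $(1+s)^{-d}\chi(p/(1+s))$. Its integral is therefore at most $Kh$. These shifted and dilated weights are bounded by $Ke^{-|p|}$, and $\|U-U'\|_*\le K(\varepsilon+\varepsilon')$. So the integral of the second term is at most $K\rho/h$, where $\rho=\|g-g'\|_*+\varepsilon+\varepsilon'$. Since $\rho$ is bounded, the choice $h=\min\{\sqrt\rho,\frac12\}$ proves (ii). □

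We now express Definition 3.5 in these terms. Put $X=\nabla U$ and $\hat v=t(w+\delta)$. Then $x(tp)=X(p-w)$. Fenchel's equality and the homogeneity of $\sigma$ give
$$\tilde R(X(p))=t\big(\langle p,X(p)\rangle-U(p)\big)=t\varepsilon Y(p).$$
Divide (5) by $(t\varepsilon)^2$ and rename the intercept. We find that $(\alpha,\delta)$ minimizes

$$\int(Y-E)^2\gamma(p+w)\,dp+|\delta+w|^2,\qquad E=\alpha+\varepsilon^{-1}\langle\delta,X\rangle.\tag{7}$$

Let $\bar U=U*\gamma$ and $k(p)=p\gamma(p)$. Then $s_a(F,t)=\nabla\bar U(a+\delta)$. Since $\int k\,dp=0$,

$$\nabla^2\bar U(a)\,\delta=\int\langle\delta,X(p)\rangle k(p-a)\,dp=\varepsilon\int E(p)k(p-a)\,dp.\tag{8}$$

Integrating from $a$ to $a+\delta$ gives the exact identity

$$\frac{s_a(F,t)-st_a(S)}\varepsilon=\int g(p)k(p-a)\,dp+\int_0^1\!\!\int E(p)\,k(p-a-s\delta)\,dp\,ds.\tag{9}$$

**Proposition 4.3** *Suppose (6) holds with $|w|\le M$. Then*
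$$\sup_{|a|\le M}|s_a(F,t)-st_a(S)|\le Kt^\nu,$$
*where $K$ depends only on $d,c,\nu,M$. Moreover, $d_H(\mathcal S(F,t),S)\le K't^\nu$, where $K'$ depends also on $S$.*

**Proof:** At $(\alpha,\delta)=0$ the value of (7) is at most $K$, by Lemma 4.2(i). Consequently, the minimizer satisfies
$$|\delta|\le K,\qquad\int E^2\gamma(p+w)\,dp\le K.$$
The integral $\int|k(p-a')|^2\gamma(p+w)^{-1}dp$ is bounded for bounded $a'$ and $w$. The first assertion follows from (9) and the Cauchy-Schwarz inequality.

In the same way (8) gives $|\nabla^2\bar U(0)\delta|\le K\varepsilon$. We have $\nabla^2\bar U(0)=G+O(\varepsilon)$ with $G=\nabla^2(\sigma*\gamma)(0)$, and $G$ vanishes on $N$. If $\langle e,Ge\rangle=0$, then the non-negative measure $\partial_e^2\sigma$ vanishes. This implies $\sigma(e)+\sigma(-e)=0$, that is, $e\in N$. Hence $G$ is positive definite on $T$, and $|\Pi_T\delta|\le K'\varepsilon$.

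Now $\mathcal S(F,t)$ is the convex hull of $\partial U(\delta+\mathbb B)$. Let $|e|=1$. For $p\in\delta+\mathbb B$ and $x\in\partial U(p)$,
$$\langle e,x\rangle\le U(p+e)-U(p)\le\sigma(e)+K\varepsilon.$$
For $x\in\partial U(\delta+e)$,
$$\langle e,x\rangle\ge U(\delta+e)-U(\delta)\ge\sigma(\Pi_T\delta+e)-\sigma(\Pi_T\delta)-K\varepsilon\ge\sigma(e)-K'\varepsilon.$$
The two support functions thus differ by at most $K'\varepsilon$ on the unit sphere. □

Suppose now that (A3) holds. By Lemma 4.2, the functions attached to $(b_t,t^\nu)$ converge in $L^1(\chi\,dp)$ as $t\downarrow0$. Their limits $Y_0,V_0$ satisfy the bounds of Lemma 4.2(i). Passing to the limit in the sense of distributions, and using the homogeneity of $b$, we find
$$Y_0=\nu b,\qquad V_0=\nabla\sigma+\Pi_N\nabla b.$$

For $w\in\mathbb R^d$ consider the following quadratic function of $(\alpha,\theta)\in\mathbb R\times\mathbb R^d$:

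$$\int\big(Y_0-\alpha-\langle\theta,V_0\rangle\big)^2\gamma(p+w)\,dp+|\Pi_N(\theta+w)|^2.\tag{10}$$

Its quadratic part is positive definite. Indeed, if that part vanishes, then $\theta\in T$ and $\alpha+\langle\theta,\nabla\sigma\rangle=0$ almost everywhere. By Lemma 3.2, $\alpha+\langle\theta,\cdot\rangle$ then vanishes on $S$, so that $\alpha=0$ and $\theta=0$.

The coefficients of (10) are smooth in $w$. Hence so is its minimizer $(\alpha(w),\theta(w))$. With $E_w=\alpha(w)+\langle\theta(w),V_0\rangle$ we define

$$\Psi(a,w)=\int b(p)k(p-a)\,dp+\int_0^1\!\!\int E_w(p)\,k\big(p-a-s\Pi_N\theta(w)\big)\,dp\,ds.\tag{11}$$

This function is of class $C^\infty$, however irregular $b$ may be.

**Proposition 4.4** *Assume (A3), and let $M>0$. There are $K$ and $\rho_0>0$, depending on the program and on $M$, with the following property. If (6) holds, $|w|\le M$ and $\rho:=\eta+\omega(t)+t^\nu\le\rho_0$, then*
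$$\sup_{|a|\le M}\big|s_a(F,t)-st_a(S)-t^\nu\Psi(a,w)\big|\le Kt^\nu\sqrt\rho .$$

**Proof:** Lemma 4.1 gives $\|g-b\|_*\le K\rho$. Apply Lemma 4.2(ii) to $(g,\varepsilon)$ and $(b_s,s^\nu)$, and let $s\downarrow0$. This yields

$$\int\big(|Y-Y_0|+|V-V_0|\big)\chi\,dp\le K\sqrt\rho.\tag{12}$$

In (7) substitute $\delta=\varepsilon\Pi_T\theta+\Pi_N\theta$. Since $\Pi_NX=\varepsilon\Pi_N\nabla g$, we get $E=\alpha+\langle\theta,V\rangle$. The penalty becomes
$$|\Pi_N(\theta+w)|^2+|\Pi_T(\varepsilon\theta+w)|^2.$$

We have $(1+|p|^2)\gamma(p+w)\le K\chi(p)$. So by (12) and Lemma 4.2(i), the linear and quadratic coefficients of (7) differ from those of (10) by at most $K\sqrt\rho$. The quadratic part of (10) is uniformly positive definite for $|w|\le M$. For small $\rho$, the minimizers therefore differ by at most $K\sqrt\rho$. It follows that
$$|\delta-\Pi_N\theta(w)|\le K\sqrt\rho,\qquad\int|E-E_w|\chi\,dp\le K\sqrt\rho.$$
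For bounded $a'$, both $k(p-a')$ and its derivative in $a'$ are bounded by $K\chi(p)$. Comparing (9) with (11) completes the proof. □

## 5 Castaing representation and central limit formulas

Let $n$ be large and $n^{-1/2}\le t\le1$. By (3) and Lemma 2.2, with probability tending to one, $F=\varphi_n$ satisfies (6) with $\eta=\eta_n$ and $w=\bar\zeta_n/t$. We first choose $t=n^{-1/2}$, so that $w=Z_n$, and put
$$\hat s_n(a)=s_a(\varphi_n,n^{-1/2}),\qquad\hat S_n=\mathcal S(\varphi_n,n^{-1/2}).$$

**Theorem 5.1** *For every $M>0$,*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal P}\ P\Big(\sup_{|a|\le M}|\hat s_n(a)-st_a(S)|>Kn^{-\nu/2}\Big)=0 .$$
*Moreover, every program satisfying (A1) and (A2) has $d_H(\hat S_n,S)=O_P(n^{-\nu/2})$.*

**Proof:** By Lemma 2.1, $P(|Z_n|>M')\le\ell^2/M'^2$ throughout $\mathcal P$. Apply Proposition 4.3 with a large $M'\ge M$, together with Lemma 2.2. □

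The uniform rate cannot be improved, even for unique solutions. Take $C=[-1,1]$, $f(x,\xi)=\frac\nu{1+\nu}|x|^{1+1/\nu}-\xi x$ and $\xi\sim N(\vartheta,1)$. The sample distributions for $\vartheta=0$ and $\vartheta=n^{-1/2}$ are contiguous, while the solutions differ by $n^{-\nu/2}$.

**Theorem 5.2** *Assume (A1), (A2) and (A3). Then*
$$n^{\nu/2}\big(\hat s_n(a)-st_a(S)\big)\xrightarrow{d}\Psi(a,Z)$$
*as stochastic processes in $a\in\mathbb R^d$, in the topology of locally uniform convergence.*

**Proof:** By Proposition 4.4 and the tightness of $Z_n$, the left-hand side is $\Psi(a,Z_n)+o_P(1)$, locally uniformly in $a$. The continuous mapping theorem applies. □

Since $\Psi$ is smooth, larger tilts make the limit linear in $Z$. They also create a bias proportional to $t$. We remove it by Richardson extrapolation, as in [1, 16]. For $\nu=1$ let $t_n=\tau_n/\sqrt n$, where

$$\tau_n\to\infty,\qquad\tau_n^2\big(\eta_n+\omega(t_n)+\omega(2t_n)+t_n\big)\to0.\tag{13}$$

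Under (A3)$^+$, the choice $\tau_n=\log n$ works for every $m$ and $\beta$. Under (A3) alone, (13) holds whenever $\tau_n$ increases slowly enough, at a speed that depends on the program. Put
$$\tilde s_n(a)=2s_a(\varphi_n,t_n)-s_a(\varphi_n,2t_n),\qquad\Gamma_a=\partial_w\Psi(a,0).$$

**Theorem 5.3** *Assume (A1), (A2) with $\nu=1$, (A3) and (13). Then, locally uniformly in $a$,*
$$\sqrt n\big(\tilde s_n(a)-st_a(S)\big)=\frac1{\sqrt n}\sum_{i=1}^n\Gamma_a\zeta(\xi_i)+o_P(1).$$
*In particular, the left-hand side converges in distribution to the centered Gaussian process $a\mapsto\Gamma_aZ$. The conditional distribution of $\sqrt n(\tilde s_n^\#-\tilde s_n)$, given the sample, converges weakly in probability to the same limit.*

**Proof:** Let $w=Z_n/\tau_n=o_P(1)$. Proposition 4.4, applied at $t_n$ and at $2t_n$, gives together with (13)
$$\sqrt n\big(\tilde s_n(a)-st_a(S)\big)=2\tau_n\big(\Psi(a,w)-\Psi(a,w/2)\big)+o_P(1).$$
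By Taylor's formula, the first term on the right is $\Gamma_aZ_n+O_P(|Z_n|^2/\tau_n)$.

By Lemma 2.2, the same argument applies to $\varphi_n^\#$, with the tight sequence $\sqrt n\,\bar\zeta_n^\#$ in place of $Z_n$. Subtracting the two expansions, we get
$$\sqrt n\big(\tilde s_n^\#(a)-\tilde s_n(a)\big)=\Gamma_a\sqrt n(\bar\zeta_n^\#-\bar\zeta_n)+o_P(1).$$
The bootstrap is consistent for the mean of square-integrable random vectors [3]. This proves the last assertion. □

**Remark 5.4** Nothing is lost in the classical case. Let the solution be unique and interior, and let $\varphi$ have a positive definite Hessian $H$ there. Then $Y_0=b=\frac12\langle p,H^{-1}p\rangle$ and $V_0=H^{-1}p$. The choice $\theta=-w$ minimizes both terms of (10). Thus $\Psi(a,w)=H^{-1}(a-w)$, and the limit covariance is the usual $H^{-1}\Sigma H^{-1}$.

In general the normal limit may be degenerate, and $\tilde s_n(a)$ may lie outside $C$. Theorems 5.2 and 5.3 concern a fixed program and are not asserted uniformly over $\mathcal P$.

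The next statement shows that quadratic growth alone cannot give a limit law, whichever estimator is used. Its proof combines a category argument, in the spirit of [19], with the smoothness argument of [11].

**Proposition 5.5** *There is a family of programs with a common integrand, $\xi\sim N(\vartheta,1)$, $\vartheta\in[0,1]$, and unique solutions $u(\vartheta)$, having the following properties. It satisfies (A1) and (A2) with $\nu=1$ and common constants. For no sequence of estimators $u_n$ does $\sqrt n(u_n-u(\vartheta))$ converge in distribution under every $\vartheta$.*

**Proof:** Consider the functions $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and difference quotients in $[1,2]$. They form a complete metric space under locally uniform convergence.

Fix a rational interval $I\subseteq(0,1)$ and $j\in\mathbb N$. Consider those $u$ for which there are $\vartheta\in I$ and $n\ge j$ with
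$$\sup_{|h|\le1}\Big|\sqrt n\big(u(\vartheta+h/\sqrt n)-u(\vartheta)\big)-\max\{h,2h\}\Big|<1/j.$$
They form an open set, which is dense because $u'$ may be changed on a short interval. Choose $u$ in all these sets. Put $C=[0,2]$ and
$$f(x,\xi)=\int_0^xu^{-1}(y)\,dy-\xi x.$$
The solution is $u(\vartheta)$, and (A2) holds with $c=1/4$.

Suppose that the laws $\mathcal L_n(\vartheta)$ of $\sqrt n(u_n-u(\vartheta))$ converge for each $\vartheta$. They are continuous in $\vartheta$. By Baire's theorem there is $\vartheta_0\in(0,1)$ at which the convergence is continuous. That is, $\mathcal L_{n_j}(\vartheta_j)$ tends to one and the same law $\mathcal L$ whenever $n_j\to\infty$ and $\vartheta_j\to\vartheta_0$.

Choose such sequences along which the supremum above tends to zero. Then, for $|h|\le1$,
$$\mathbb E_{\vartheta_j+h/\sqrt{n_j}}\exp\big(i\lambda\sqrt{n_j}\,(u_{n_j}-u(\vartheta_j))\big)\ \longrightarrow\ e^{i\lambda\max\{h,2h\}}\,\widehat{\mathcal L}(\lambda).$$
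Differentiating the Gaussian likelihood shows that the second derivative in $h$ of the left-hand side is bounded by $2$. So the limit is differentiable at $h=0$. This is false for small $\lambda\ne0$. □

We close this section with a comparison to other results on set estimation. Chernozhukov, Hong and Tamer [5] estimate sets of minimizers by level sets. For criteria built from moment conditions they reach the rate $n^{-1/2}$ up to a diverging factor, which disappears under a degeneracy condition. Example 3.4 shows that level sets of $\varphi_n$ itself do not behave in this way. Passing to first-order conditions is delicate for nonsmooth integrands, because empirical subdifferentials need not converge uniformly (see [24] and the references there). Lemma 2.2 uses function values only. Kaido and Santos [12] obtain Gaussian limits for support functions of sets given by convex moment inequalities, under regularity conditions of Slater type. The inequality $\varphi\le\min\varphi$ never has a Slater point.

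## 6 Two-stage stochastic programs

We first show that (A3) is automatic for a wide class of objectives. We use standard facts about semialgebraic sets from [4].

**Lemma 6.1** *Let $e:(0,1]\times\mathbb B\to[0,1]$ be semialgebraic, with $e(t,p)\to0$ as $t\downarrow0$ for every $p$. Then $\int_{\mathbb B}e(t,p)\,dp=O(t^\beta)$ for some $\beta>0$.*

**Proof:** On $O=\operatorname{int}\mathbb B\times(0,1)$ put
$$\vartheta(p,s)=\inf\big(\{t:e(t,p)>s\}\cup\{1\}\big).$$
This function is positive and semialgebraic. It is continuous outside a compact semialgebraic set $O_0\supseteq\partial O$ of dimension at most $d$. Its minimum over the points of $O$ at distance at least $\rho$ from $O_0$ is a positive semialgebraic function of $\rho$. Hence this minimum exceeds $\rho^j$ for some $j$ and all small $\rho$.

The integral in question is the volume of $\{(p,s)\in O:s<e(t,p)\}$. On this set $\vartheta\le t$, so for small $t$ the set lies within distance $t^{1/j}$ of $O_0$. Such a neighbourhood has volume $O(t^{1/j})$ (see [25]). □

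**Proposition 6.2** *Assume (A1), and let $C$ be semialgebraic.*

*(i) If $\varphi$ is semialgebraic, then (A2) holds for some rational $\nu$, and (A3)$^+$ holds for every such $\nu$.*

*(ii) Suppose that (A2) holds with $\nu=1$ and that $\varphi=\varphi_1+\varphi_2$. Let $\varphi_1$ be convex and semialgebraic on $C$, and let $\varphi_2$ be convex on $\mathbb R^d$ and of class $C^2$ near $S$. Then (A3) holds. If $\nabla^2\varphi_2$ is Hölder continuous near $S$, then (A3)$^+$ holds.*

**Proof:** By scaling, it suffices to consider $p\in\mathbb B$.

(i) Condition (A2) is the Łojasiewicz inequality. For rational $\nu$ the function $(t,p)\mapsto b_t(p)$ is semialgebraic and bounded. It is monotone in $t$ near $0$ for each $p$, and hence convergent. Lemma 6.1, applied to a multiple of $|b_t-b|$, gives the rate.

(ii) Both summands are affine on $S$. Hence $\nabla\varphi_2$ equals a constant $u$ on $S$, and $H(y)=\nabla^2\varphi_2(y)$ vanishes on $S-S$ for $y\in S$. By optimality,
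$$R_1=\varphi_1+\langle u,\cdot\rangle-\min_C\big(\varphi_1+\langle u,\cdot\rangle\big)$$
vanishes on $S$.

Let $\pi$ be the metric projection onto $S$, and let $\varpi$ be a modulus of continuity of $H$ near $S$. For $x\in C$ near $S$ and $y\in S$, Taylor's formula gives

$$\Big|R(x)-R_1(x)-\tfrac12\langle H(y)(x-\pi x),x-\pi x\rangle\Big|\le\varpi\big(|y-\pi x|+|x-\pi x|\big)\,|x-\pi x|^2.\tag{14}$$

We claim that $S=\{x\in C\cap\operatorname{aff}S:R_1(x)=0\}$. For $x$ in the set on the right, (14) with $y=\pi x$ gives $R(\pi x+s(x-\pi x))=o(s^2)$. Quadratic growth forces $x=\pi x$. In particular, $S$ is semialgebraic.

Let $H$ range over the positive semidefinite matrices of norm at most $\max_{y\in S}\|H(y)\|$. Define
$$m_t(p,H)=t^{-2}\max\Big\{t\langle p,x\rangle-t\sigma(p)-R_1(x)-\tfrac12\langle H(x-\pi x),x-\pi x\rangle\Big\},$$
where the maximum is taken over $x\in C$ with $|x-\pi x|\le t/c$. This function is semialgebraic, bounded and uniformly Lipschitz in $H$. For each $p$ it therefore converges to some $m_0(p,H)$, uniformly in $H$.

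By (A2), the maximum defining $b_t(p)$ is attained in the same region. Both maxima are non-negative. So in either problem the projection $\pi x$ of a maximizer lies in
$$\{y\in S:\langle p,y\rangle\ge\sigma(p)-t/c\}.$$
Let $D(t,p)$ be the diameter of this set if $\sigma$ is differentiable at $p$, and zero otherwise. Then $D$ is bounded and semialgebraic, and it tends to zero pointwise. For almost every $p$, (14) with $y=\nabla\sigma(p)$ yields
$$\big|b_t(p)-m_t\big(p,H(\nabla\sigma(p))\big)\big|\le c^{-2}\varpi\big(D(t,p)+t/c\big).$$
This proves (A3). If $\varpi$ is a Hölder modulus, we apply Lemma 6.1 to multiples of $D$ and of $\sup_H|m_t-m_0|$. Jensen's inequality then gives (A3)$^+$. □

Now consider the two-stage model of [7, 9]:
$$\min\{f_0(x)+Q_\mu(Ax):x\in C\},\qquad Q_\mu(z)=\int\tilde Q(\xi-z)\,\mu(d\xi),$$
$$\tilde Q(z)=\min\{q^\top y:Wy=z,\ y\ge0\}.$$
Here $f_0$ is convex on $\mathbb R^d$, and $C$ is compact and convex. We assume complete recourse, dual feasibility and a finite first moment of $\mu$. Then $\tilde Q$ is finite, convex and piecewise linear. So (A1) holds with a constant modulus.

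**Corollary 6.3**

*(i) Let $f_0$ be quadratic and $C$ a polytope. Let $Q_\mu$ be of class $C^2$ with positive definite Hessian near $Ax_0$, for some $x_0\in S$. Then Theorems 5.1 to 5.3 apply with $\nu=1$. If this Hessian is Hölder continuous near $Ax_0$, one may take $\tau_n=\log n$.*

*(ii) Let $f_0$ and $C$ be semialgebraic. Let $\mu$ be a finite mixture of point masses and of measures with polynomial densities on polytopes. Then Theorems 5.1 and 5.2 apply for some rational $\nu$. If the growth is quadratic, Theorem 5.3 applies with $\tau_n=\log n$.*

**Proof:** (i) Write the quadratic part of $f_0$ as $\frac12|Bx|^2$. By convexity and compactness, there is $c'>0$ such that, on $C$,
$$R(x)\ge\langle\nabla\varphi(x_0),x-x_0\rangle+\tfrac12|B(x-x_0)|^2+c'|A(x-x_0)|^2.$$
The three terms are non-negative, and $S$ is the subset of $C$ on which they vanish. In particular, $A(S)=\{Ax_0\}$. Hoffman's error bound for linear systems gives
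$$\operatorname{dist}(x,S)\le K\big(R(x)+\sqrt{R(x)}\big)\le K\sqrt{R(x)}.$$
Thus Proposition 6.2(ii) applies.

(ii) Split the integral according to the cones of linearity of $\tilde Q$. The point masses contribute a piecewise linear function. The other terms are integrals of polynomials over polytopes with fixed facet normals and right-hand sides affine in $z$. These integrals are piecewise polynomial in $z$. Hence $\varphi$ is semialgebraic, and Proposition 6.2(i) applies. □

Part (i) is the setting of Theorem 6.5 in [7]. That theorem presupposes approximations of $Q_\mu$ with a functional limit in $C^{1,1}$, whereas the estimators above are computed from the empirical measure. Part (ii) reaches programs for which the solution set mapping is not lower semicontinuous.

**Example 6.4** Let $d=1$, $f_0=0$, $A=1$, $C=[-2,2]$ and $\tilde Q(z)=|z|$. Let $\mu$ be uniform on $[-2,-1]\cup[1,2]$. Then $S=[-1,1]$ and $R=\frac12\operatorname{dist}(\cdot,S)^2$.

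By Proposition 3.3, every measurable selection of the empirical solution sets converges in distribution to a random sign. So no such selection satisfies a central limit formula around a fixed solution. Nevertheless, $d_H(\hat S_n,S)=O_P(n^{-1/2})$, and $\sqrt n\,(\tilde s_n(a)-st_a(S))$ has a centered normal limit for every $a$.
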